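# Optimal Regret in Linear Bandits with Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bandit algorithms with near-optimal regret are tuned with prior information about the noise, such as its range, its variance proxy or a moment bound. For finitely many independent arms, symmetry of the noise can replace this information, but the corresponding question for linear bandits has remained open. We answer it with one algorithm that has no noise parameter and allows adversarial action sets. In dimension $d$, over $T$ rounds and under any conditionally symmetric noise, its regret is $\tilde O(d(\sum_t\sigma_t^2)^{1/2}+d)$, where $\sigma_t$ is the unknown conditional *median* of the absolute noise. No moments are needed. For i.i.d. noise with a symmetric log-concave density $f$, the same algorithm has regret $\tilde O(\sqrt d\,T\,\omega_f(d/T)+d)$, where $\omega_f$ is the Hellinger modulus of $f$. We prove a lower bound that matches this, up to logarithmic factors, for every such $f$, even for learners who know $f$. The optimal rates range from $d\sqrt T$ for Gaussian noise to $d^{3/2}$ for uniform noise. Finally, we give a polynomial-time variant which attains the first bound with additive term $d^2$.

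**Keywords:** linear bandits, distribution-free confidence regions, heavy tails, adaptivity, minimax regret

## 1. Introduction

Learning to act from noisy feedback is a central problem of machine learning and adaptive control, and the linear bandit is its standard model with generalization across actions. Optimistic algorithms achieve regret $\tilde O(d\sqrt T)$ in this model (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Their confidence regions are computed from a subgaussian constant supplied by the user. If this constant is too small, the regret can be linear, and if it is too large, the algorithm explores more than necessary.

Two lines of research relax this requirement. Variance-adaptive methods (Zhang et al., 2021; Zhao et al., 2023) reach $\tilde O(d(\sum_t \mathrm{Var}_t)^{1/2}+d)$ with unknown conditional variances, provided that the noise is bounded by a known constant. Heavy-tailed methods allow unbounded noise, but they need moment bounds (Shao et al., 2018), revealed conditional moments (Huang et al., 2023; Li and Sun, 2024; Wang et al., 2025), or a fourth-moment condition (Ye et al., 2025). Without further assumptions, adaptation to unknown moments is costly even for independent arms (Genalti et al., 2024; Genalti and Metelli, 2026). Genalti and Metelli (2025) asked, in that setting, which assumptions remove this cost.

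Symmetry is one such assumption. Khorasani and Weyer (2023) and Tamás et al. (2024) obtained near-optimal parameter-free algorithms for independent arms with symmetric rewards. These methods use that each arm yields an i.i.d. sample, which has no analogue under changing action sets. For linear bandits with symmetric noise, Zhong et al. (2021) remove moment conditions, but they need the tail index and repeat each action many times.

Symmetry also permits adaptation to the *shape* of the noise. For a scalar location parameter, the two-point testing rate of a symmetric log-concave density is attainable, up to logarithmic factors, without knowing the density (Compton and Valiant, 2025; see also Kao et al., 2024). To our knowledge, it was not known whether a linear bandit algorithm can adapt optimally either to the scale or to the shape of symmetric noise, nor what the minimax regret is for a general log-concave density.

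The paper makes the following contributions.

1. An algorithm without noise parameters that attains the optimal variance-dependent regret, with variances replaced by squared medians, under arbitrary symmetric noise.
2. The minimax regret, up to logarithmic factors, for each symmetric log-concave density, and a proof that the same algorithm attains it for all of them.
3. A polynomial-time variant for the first result.

Section 2 introduces the algorithm and proves that its confidence regions are valid. Section 3 contains the upper and lower bounds on the regret. The polynomial-time variant is given in Section 4, and Section 5 concludes.

## 2. The Sign-Balance algorithm

### 2.1 Problem setting and main assumptions

In round $t=1,\dots,T$, the learner receives an action set $\mathcal A_t\subset\mathbb R^d$, chooses $\varphi_t\in\mathcal A_t$, and observes
$$y_t=\langle\varphi_t,\theta^*\rangle+\varepsilon_t .$$
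Let $\mathcal F_{t-1}$ contain everything that precedes $y_t$, including $\mathcal A_t$ and $\varphi_t$. We assume the following.

- **A1** *We have $\|\theta^*\|\le1$. Each $\mathcal A_t$ is a nonempty compact subset of the unit ball, which may depend on the past.*
- **A2** *Given $\mathcal F_{t-1}$, the variables $\varepsilon_t$ and $-\varepsilon_t$ have the same distribution.*

The noise distribution may thus depend on the past and on the current action. It may have atoms, and it need not have a mean. The regret is
$$R_T\doteq\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-\varphi_t,\theta^*\rangle\le 2T .$$
Throughout, $2\le d\le T$, $T\ge3$, $\ell\doteq\log T$, $\|x\|_V^2\doteq x^\top Vx$ and $G_t(a)\doteq\mathbb P(\varepsilon_t>a\mid\mathcal F_{t-1})$. The letter $C$ denotes absolute constants whose values may change. We do not optimize constants or logarithmic factors.

Note that A2 cannot be replaced by a zero-mean condition. This follows from the usual rare-reward argument (cf. Genalti et al., 2024). Take the actions $0$ and $e_1$, and suppose that a policy has expected regret at most $R\ge1$ when $\theta^*=-e_1$ and there is no noise. Now let $e_1$ pay $8R-1$ with probability $1/(4R)$, and $-1$ otherwise. This reward has mean $1$ and variance at most $16R$. With probability at least $1/4$ the policy plays $e_1$ at most $2R$ times, so its expected regret is at least $(T-2R)/4$.

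### 2.2 The algorithm and its confidence regions

At the true parameter, a residual is as likely to be above $b$ as below $-b$. This remains so if the residuals are multiplied by predictable signs. The Sign-Balance (SB) algorithm rejects a parameter if some sign sequence with a short description violates this balance.

Testing a parameter through the symmetry of its residuals is also the principle of the Sign-Perturbed Sums method (Csáji et al., 2015). As in the sample complexity analysis of that method for exogenous regressors (Szentpéteri and Csáji, 2023), coverage will rest on symmetry alone, and other properties of the noise will only enter the bounds on the size of the region.

*Levels.* We use the multi-level weighting of Zhao et al. (2023). The levels are $h=2^{-j}$, for $1\le j\le\lceil\log_2T\rceil$. For each level, let $V_0\doteq T^{-2}I$ and
$$x_t\doteq\begin{cases}\sqrt h\,\varphi_t/\|\varphi_t\|_{V_{t-1}^{-1}}&\text{if }\|\varphi_t\|^2_{V_{t-1}^{-1}}>h,\\ 0&\text{otherwise,}\end{cases}\qquad V_t\doteq V_{t-1}+x_tx_t^\top .$$
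We suppress the dependence of these quantities on $h$. Observe that $x_t$ is $\varphi_t$ multiplied by a number in $[0,1]$.

Let $I_h\doteq\{t:x_t\ne0\}$. Each round of $I_h$ multiplies $\det V$ by $1+h\ge e^{3h/4}$, and $\det V_T/\det V_0\le(1+T^3/d)^d\le T^{3d}$. Hence
$$|I_h|\le 4d\ell/h. \tag{1}$$

*Codes.* A code is a vector $c\in\{-1,0,1\}^T$, and $|c|$ is the number of its nonzero entries. A level and a code define
$$p_t\doteq x_t^\top V_t^{-1}\sum_{i<t}c_ix_i,\qquad u_t\doteq\operatorname{sign}(p_t)\,\mathbb I(|p_t|\ge2h,\ c_t=0). \tag{2}$$
For a fixed code, $u_t$ is $\mathcal F_{t-1}$-measurable. Let $s_c\doteq10(|c|+1)\ell$, and let the set of thresholds be $\mathcal B\doteq\{i/T^2:i=0,\dots,T^3\}$.

The confidence region $\mathcal C_n$ is the set of parameters accepted by Table 1. The policy is given in Table 2.

**Table 1. Pseudocode: SB-Indicator$(\theta,n)$**

1. For each level $h$, code $c$ and threshold $b\in\mathcal B$, count
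$$N^\pm(\theta)\doteq\#\{t\le n:\ u_t\neq0,\ \pm u_t(y_t-\langle\varphi_t,\theta\rangle)>b\}.$$
2. Accept $\theta$ if $\|\theta\|\le1$ and $\sqrt{N^+(\theta)}-\sqrt{N^-(\theta)}\le2\sqrt{s_c}$ for all $(h,c,b)$.

**Table 2. Pseudocode: SB-Policy, round $t$**

1. Choose $(\varphi_t,\theta_t)\in\mathcal A_t\times\mathcal C_{t-1}$ such that $\langle\varphi_t,\theta_t\rangle$ is within $1/T$ of its supremum. If $\mathcal C_{t-1}$ is empty, choose any action.
2. Play $\varphi_t$, observe $y_t$, and update $V_t$ on every level.

The only inputs are $d$ and $T$. A direct implementation takes exponential time, an issue that we address in Section 4.

We first record a martingale Chernoff bound in square-root form.

**Lemma 1.** *Let $E_t\in\mathcal F_t$ be events, $K_n\doteq\sum_{t\le n}\mathbb I(E_t)$ and $\mu_n\doteq\sum_{t\le n}\mathbb P(E_t\mid\mathcal F_{t-1})$. For all $s>0$,*
$$\mathbb P\big(\exists\, n\le T:\ |\sqrt{K_n}-\sqrt{\mu_n}|>\sqrt s\big)\le2(T+1)e^{-s}.$$

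**Proof.** For each real $\alpha$, the process $\exp(\alpha K_n-(e^\alpha-1)\mu_n)$ is a nonnegative supermartingale. Fix an integer $k\ge1$ and a number $m>0$, and take $\alpha=\frac12\log(k/m)$. Suppose that $K_n=k$, and that either $\mu_n\le m<k$ or $\mu_n\ge m>k$. Then the exponent is at least
$$k\log\sqrt{k/m}-\sqrt{km}+m\ge(\sqrt k-\sqrt m)^2,$$
where we used $\log z\ge1-1/z$. Apply Ville's inequality with $\sqrt m=\sqrt k\pm\sqrt s$, whenever this number is positive. For $k=0$, take $m=s$ and let $\alpha\to-\infty$. A union bound over $k$ finishes the proof. $\square$

For a level, a code and $a\in\mathcal B\cup(-\mathcal B)$, define
$$K_n^\pm(a)\doteq\#\{t\le n:u_t\ne0,\ \pm u_t\varepsilon_t>a\},\qquad \mu_n(a)\doteq\sum_{t\le n:\,u_t\ne0}G_t(a).$$
Let $\mathcal E$ be the event that
$$\Big|\sqrt{K_n^\pm(a)}-\sqrt{\mu_n(a)}\Big|\le\sqrt{s_c}\quad\text{for both signs and all }h,c,a,n. \tag{3}$$

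**Theorem 2.** *Assuming A1 and A2, we have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, we have $\theta^*\in\mathcal C_n$ for all $n\le T$.*

**Proof.** By A2, $\mu_n(a)$ is the sum of conditional probabilities for both $K_n^+(a)$ and $K_n^-(a)$. There are at most $T$ levels, $3T^3$ values of $a$, and $(2T)^m$ codes with $|c|=m$. By Lemma 1,
$$\mathbb P(\mathcal E^{\mathrm c})\le 2\cdot T\cdot3T^3\cdot2(T+1)\sum_{m\ge0}(2T)^mT^{-10(m+1)}\le48\,T^{-5}\le1/T.$$
The second claim follows from (3), since $N^\pm(\theta^*)=K_n^\pm(b)$. $\square$

## 3. Regret of the Sign-Balance algorithm

We first bound the size of the confidence regions under A1 and A2 only. We then apply this bound to heteroscedastic noise and to log-concave noise, and finally prove the lower bound.

### 3.1 Size of the confidence regions

A union bound over a net of parameters would charge every test a price of order $d\ell$. The next lemma shows that an error which is visible in only a few rounds has a much shorter description. Its proof is a mistake bound of second-order perceptron type (Cesa-Bianchi et al., 2005). Describing a predictor by the list of its mistakes is the device of Ben-David et al. (2009).

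**Lemma 3.** *Fix a level $h$, a time $n\le T$, a vector $v\in\mathbb R^d$ and $r>0$. Let $z_t\doteq\langle x_t,v\rangle$ and $D\doteq\|v\|_{V_n}$. There is a code with $|c|\le hD^2/r^2$ such that, for all $t\le n$:*

*(a) if $u_t\ne0$, then $u_tz_t\ge r$;*

*(b) if $|z_t|\ge3r$ and $c_t=0$, then $u_t\ne0$.*

**Proof.** Since $p_t$ depends only on the earlier entries of the code, we can define $c$ recursively. Let $c_t=\operatorname{sign}(z_t-rp_t/h)$ if $t\le n$ and $|z_t-rp_t/h|>r$, and let $c_t=0$ otherwise. Properties (a) and (b) follow directly from (2).

Let $m_t\doteq\sum_{i\le t}c_ix_i$ and $Q_t\doteq\|m_t\|^2_{V_t^{-1}}$. As $V_t\succeq V_{t-1}$ and $\|x_t\|^2_{V_t^{-1}}\le h$,
$$Q_t\le Q_{t-1}+2c_tp_t+hc_t^2 .$$
If $c_t\ne0$, then $c_tp_t<(h/r)c_tz_t-h$. Summing over $t\le n$ and using the Cauchy–Schwarz inequality, we get
$$Q_n\le\frac{2h}{r}\langle m_n,v\rangle-h|c|\le Q_n+\frac{h^2D^2}{r^2}-h|c| .$$
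Therefore $|c|\le hD^2/r^2$. $\square$

Let $\kappa_h\doteq2^{17}h\ell^2$, and call a level *fine* if $\kappa_h\le2^{-12}/\ell$. The following lemma is the main step of the analysis. It says that an accepted parameter can be far from $\theta^*$ only if no threshold detects a corresponding shift of the noise.

**Lemma 4.** *Assume A1 and A2, and let $\mathcal E$ hold. Let $h$ be a fine level, $r_0\in\mathcal B\setminus\{0\}$, $\theta\in\mathcal C_n$ and $D\doteq\|\theta-\theta^*\|_{V_n}$. Suppose that*
$$D^2>8/T^2+18\,|I_h|\,r_0^2. \tag{4}$$
*Then there are $r\in\mathcal B\cap[r_0,1]$ and a nonempty set of rounds $S$ such that $D^2\le576\,\ell\, r^2|S|$, and the average $\bar G\doteq|S|^{-1}\sum_{t\in S}G_t$ satisfies*
$$\sqrt{\bar G(b-r)}-\sqrt{\bar G(b)}\le\sqrt{\kappa_h}\quad\text{for all }b\in\mathcal B. \tag{5}$$

**Proof.** Let $v\doteq\theta^*-\theta$ and $z_t\doteq\langle x_t,v\rangle$ for $t\le n$. Then $|z_t|\le\min\{2,\sqrt hD\}$ and $D^2\le4/T^2+\sum_{t\le n}z_t^2$. By (4), the rounds with $|z_t|\ge3r_0$ contribute at least $D^2/2$ to this sum.

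Split these rounds into the classes $\{t:3r\le|z_t|<6r\}$, where $r=2^ir_0$ and $i\ge0$. At most $4\ell$ classes are nonempty. Hence for some $r$ the class has at least $k/(288\ell)$ elements, where $k\doteq D^2/r^2$. As this class is nonempty, $r\le1$ and $hk\ge9$.

Take the code of Lemma 3 for this $r$, and let $S\doteq\{t\le n:u_t\ne0\}$. We have $|c|\le hk\le k/(576\ell)$, so property (b) gives $|S|\ge k/(576\ell)$. This is the first claim. Moreover,
$$16s_c\le160(hk+1)\ell\le192\,hk\ell\le\kappa_h|S|. \tag{6}$$

For $t\in S$, property (a) gives $u_t\langle\varphi_t,v\rangle\ge u_tz_t\ge r$, and therefore
$$u_t(y_t-\langle\varphi_t,\theta\rangle)\ge u_t\varepsilon_t+r .$$
It follows that $N^+(\theta)\ge K_n^+(b-r)$ and $N^-(\theta)\le K_n^-(b)$. The code depends on the data, but (3) holds for all codes simultaneously. Since $\theta$ is accepted, we obtain
$$\sqrt{\mu_n(b-r)}-\sqrt{\mu_n(b)}\le4\sqrt{s_c}.$$
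Dividing by $\sqrt{|S|}$ and using (6) proves (5). $\square$

To pass from sizes to regret, define for each level
$$D_h\doteq\sup\{\|\theta-\theta^*\|_{V_n}:\ 0\le n\le T,\ \theta\in\mathcal C_n\}.$$

**Lemma 5.** *Assuming A1 and A2, on $\mathcal E$ we have*
$$R_T\le Cd\ell^4+\sum_{h\text{ fine}}\min\{T,\,8d\ell/h\}\cdot\min\{2,\sqrt h\,D_h\}.$$

**Proof.** If no level is fine, then $T\le C\ell^3$ and the claim is trivial. Otherwise the largest fine level $h_0$ exceeds $2^{-30}\ell^{-3}$. By (1), the rounds in $I_{h_0}$ cost at most $Cd\ell^4$.

Assign every other round $t$ to the smallest level $h$ with $t\notin I_h$. This level is fine. Since $\theta^*\in\mathcal C_{t-1}$, the regret of round $t$ is at most
$$\langle\varphi_t,\theta_t-\theta^*\rangle+1/T\le\min\{2,\sqrt hD_h\}+1/T.$$
If $h$ is not the smallest level, the rounds assigned to it belong to $I_{h/2}$, so there are at most $8d\ell/h$ of them. For the smallest level, $T\le8d\ell/h$ holds directly. $\square$

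### 3.2 Heteroscedastic noise without moments

Define the conditional medians of the absolute noise, and their total, by
$$\sigma_t\doteq\min\{\sigma\ge0:\mathbb P(|\varepsilon_t|\le\sigma\mid\mathcal F_{t-1})\ge1/2\},\qquad\Lambda\doteq\sum_{t=1}^T\sigma_t^2 .$$
These quantities are always finite. They may be random, and the learner never observes them.

**Theorem 6.** *Assuming A1 and A2, with probability at least $1-1/T$ the SB policy satisfies*
$$R_T\le C\,d\,\ell^{7/2}\sqrt\Lambda+C\,d\,\ell^4 .$$

**Proof.** We work on $\mathcal E$. If $\Lambda>T^2/16$, the claim follows from $R_T\le2T$, so assume the opposite. Fix a fine level and $\theta\in\mathcal C_n$, and take $r_0=T^{-2}$. If (4) fails, then $D\le4/T$. Otherwise, let $r$ and $S$ be given by Lemma 4.

Let $\tau$ be the smallest element of $\mathcal B$ with $\tau\ge\sqrt{2\Lambda/|S|}$. Then $\tau\le\sqrt{2\Lambda/|S|}+r$ and $\tau+r\le T$. At least half of the rounds in $S$ have $\sigma_t\le\tau$. By symmetry, these rounds satisfy $\mathbb P(0\le\varepsilon_t\le\tau\mid\mathcal F_{t-1})\ge1/4$.

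There are $(\tau+r)T^2$ thresholds $b\in\mathcal B$ below $\tau+r$, and each point of $[0,\tau]$ lies in $(b-r,b]$ for exactly $rT^2$ of them. Averaging over these thresholds, we find one with
$$\bar G(b-r)-\bar G(b)\ge\frac{r}{8(\tau+r)} .$$
By (5) and $\bar G\le1$, the left side is at most $2\sqrt{\kappa_h}$. Thus
$$r\le16\sqrt{\kappa_h}\,\big(\sqrt{2\Lambda/|S|}+2r\big).$$
On a fine level $32\sqrt{\kappa_h}\le1/2$, so $r^2|S|\le2048\,\kappa_h\Lambda$. Lemma 4 now gives $D^2\le Ch\ell^3\Lambda$.

Combining the two cases, $\sqrt hD_h\le Ch\ell^{3/2}\sqrt\Lambda+4/T$. Substituting this into Lemma 5 and summing over the $O(\ell)$ levels completes the proof. $\square$

By Markov's inequality, $\sigma_t^2\le2\,\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]$. For symmetric noise, Theorem 6 therefore gives the rate of Zhao et al. (2023) without any bound on the noise. It also gives $\tilde O(d\sigma\sqrt T+d)$ for Cauchy noise of unknown scale $\sigma$.

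### 3.3 Log-concave noise

The scale of the noise does not determine the optimal regret. To study the effect of its shape, we assume:

- **A3** *Given $\mathcal F_{t-1}$, each $\varepsilon_t$ has the same fixed, even, log-concave density $f$.*

Note that A3 implies A2, and that the algorithm is unchanged. We write $G$ for the common tail function and $f_r(z)\doteq f(z-r)$. Let
$$\beta_f(r)\doteq-\log\int\sqrt{f(z)f_r(z)}\,dz .$$
The integral is continuous in $r$, is smaller than one for $r\ne0$, and tends to zero as $|r|\to\infty$. It is also log-concave in $r$, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\beta_f$ is even and convex, with $\beta_f(0)=0$.

The *Hellinger modulus* $\omega_f(\eta)$ is the unique $r\ge0$ with $\beta_f(r)=\eta$. It is increasing and concave, so
$$\omega_f(K\eta)\le\max\{1,K\}\,\omega_f(\eta)\quad\text{for all }K,\eta>0. \tag{7}$$

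We need that a single threshold captures the Hellinger distance up to a logarithm. This is a reverse data processing inequality of the kind proved by Pensia et al. (2024) and used for location estimation by Compton and Valiant (2025). We include a short proof for our case.

**Lemma 7.** *Let $f$ be even and log-concave, $r>0$ and $\kappa\in(0,1]$. If $1-e^{-\beta_f(r)}>\kappa\log(e/\kappa)$, then some $b\in[0,\,r+r/(2\kappa)]$ satisfies*
$$\sqrt{G(b-r)}-\sqrt{G(b)}>\sqrt\kappa .$$

**Proof.** Suppose that the inequality fails for all $b\ge r/2$. On $[r/2,\infty)$ we have $f\le f_r$. At the points of this half-line where $f_r>0$, let $\xi\doteq1-\sqrt{f/f_r}\in[0,1]$. By log-concavity, $\xi$ is nondecreasing. Hence $G(b)\le(1-\xi(b))^2G(b-r)$, which gives $\xi(b)^2G(b-r)\le\kappa$. By symmetry about $r/2$,
$$1-e^{-\beta_f(r)}=\int_{r/2}^\infty\xi(z)^2f_r(z)\,dz\le\int_0^1\min\{1,\kappa/g\}\,dg=\kappa\log(e/\kappa),$$
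where we substituted $g=G(z-r)$. This is a contradiction.

For the resulting $b$, the interval $(b-r,b]$ has probability more than $\kappa$. As $f$ is nonincreasing on $[0,\infty)$, we get $\lfloor b/r\rfloor\kappa\le1/2$, which bounds $b$. $\square$

**Theorem 8.** *Assuming A1 and A3, with probability at least $1-1/T$ the SB policy satisfies*
$$R_T\le C\,\ell^{11/2}\sqrt d\;T\,\omega_f(d/T)+C\,d\,\ell^4 .$$

**Proof.** We work on $\mathcal E$. Fix a fine level, and let $\eta\doteq5\kappa_h\ell\le1$ and $r_1\doteq\omega_f(\eta)$. We claim that
$$\min\{2,\sqrt hD_h\}\le C\sqrt{d\ell}\;r_1+C/T. \tag{8}$$
This is clear if $r_1>1$, so let $r_1\le1$. Since $\kappa_h\ge1/T$,
$$1-e^{-\eta}\ge\eta/2>2\kappa_h\ell\ge\kappa_h\log(e/\kappa_h).$$
Lemma 7 therefore gives $b\in[0,T]$ with $\sqrt{G(b-r_1)}-\sqrt{G(b)}>\sqrt{\kappa_h}$.

Round $b$ up to $b'\in\mathcal B$, and round $r_1+T^{-2}$ up to $r_0\in\mathcal B$. For every $r\ge r_0$ we have $b'-r\le b-r_1$ and $b'\ge b$. As $\bar G=G$, inequality (5) fails at $b'$ for every such $r$. By Lemma 4, no accepted parameter satisfies (4). Hence
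$$D_h^2\le8/T^2+18\,|I_h|\,(r_1+2/T^2)^2 .$$
Together with (1) and $|I_h|\le T$, this proves (8).

By (7), $r_1\le\max\{1,\eta T/d\}\,\omega_f(d/T)$. Furthermore,
$$\min\{T,8d\ell/h\}\cdot\max\{1,\eta T/d\}\le T+8\ell\eta T/h\le C\ell^4T .$$
Each of the $O(\ell)$ terms in Lemma 5 is thus at most $C\ell^{9/2}\sqrt d\,T\omega_f(d/T)+C$. $\square$

### 3.4 A lower bound for every log-concave density

We now show that knowing $f$ would not help. The first step bounds the information in one observation. We use the following inequality for densities $p$ and $q$ (Birgé and Massart, 1998): if $p\le Mq$, then
$$\mathrm{KL}(p\,\|\,q)\le(2+\log M)\,\|\sqrt p-\sqrt q\|_2^2. \tag{9}$$

**Lemma 9.** *Let $\varepsilon$ have an even log-concave density $f$, and let $\eta\in(0,1]$ and $0<\nu\le\omega_f(\eta)$. Let $X$ be independent of $\varepsilon$, with $\mathbb Ee^{\alpha(X-\mathbb EX)}\le e^{\alpha^2\nu^2/2}$ for all $\alpha$. Then the mutual information satisfies*
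$$\mathrm I(X;X+\varepsilon)\le C\eta\log(e/\eta).$$

**Proof.** We may assume that $\mathbb EX=0$. Let $\lambda\doteq1/(2f(0))$ and $q_0(z)\doteq e^{-|z|/\lambda}/(2\lambda)$. If $z>0$ and $f(z)=f(0)e^{-k}$, then log-concavity gives
$$\frac12\ge\int_0^zf\ge f(0)\,z\int_0^1e^{-kv}\,dv\ge\frac{f(0)\,z}{1+k}.$$
Hence $f\le e\,q_0$. It follows that $e^{-\beta_f(r)}\le e\,(1+r/(2\lambda))\,e^{-r/(2\lambda)}$ for $r\ge0$. In particular $\beta_f(8\lambda)>1$, and so $\nu\le8\lambda$.

Let $q\doteq(1-\eta)f+\eta q_0$. Then $f_x\le\eta^{-1}e^{1+8|x|/\nu}q$. A shift of length at most $\nu$ moves $\sqrt f$ by at most $\sqrt{2\eta}$ in $L^2$. Also, $\|\sqrt f-\sqrt q\|_2^2\le\|f-q\|_1\le2\eta$. The triangle inequality gives
$$\|\sqrt{f_x}-\sqrt q\|_2\le(2+|x|/\nu)\sqrt{2\eta}.$$
By (9),
$$\mathrm I(X;X+\varepsilon)\le\mathbb E\,\mathrm{KL}(f_X\|q)\le2\eta\;\mathbb E\Big[\Big(3+\log\frac1\eta+\frac{8|X|}\nu\Big)\Big(2+\frac{|X|}\nu\Big)^2\Big].$$
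The claim follows since $\mathbb E|X|^3\le C\nu^3$. $\square$

**Theorem 10.** *For every even log-concave density $f$ and every policy, which may depend on $f$, there are a fixed action set and a parameter satisfying A1 such that, under A3,*
$$\mathbb E R_T\ge\frac1{C\ell}\min\big\{T,\ d+\sqrt d\;T\,\omega_f(d/T)\big\}.$$

**Proof.** We bound Bayesian regrets, so we may assume that the policy is deterministic.

First take the actions $e_1,\dots,e_d$, and let $\theta^*$ be uniform on them. Until the best action is played, the observations are pure noise. With probability at least $1/2$, it is therefore not played in the first $\lfloor d/2\rfloor$ rounds. This gives $\mathbb ER_T\ge\lfloor d/2\rfloor/2$.

Next let the action set be the unit ball. For a small absolute constant $c_0\in(0,1]$, put
$$\eta\doteq\frac{c_0d}{T\ell},\qquad\nu\doteq\min\Big\{\omega_f(\eta),\frac1{2\sqrt d}\Big\}.$$
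Draw $\theta^*$ from $\mathcal N(0,\nu^2I)$ conditioned on the unit ball. Before conditioning, the ball has probability at least $3/4$, by Markov's inequality. The event $\|\theta^*\|\le\nu\sqrt d/4$ has probability at most $(e^{15/16}/16)^{d/2}\le0.16$, by the chi-square Chernoff bound. Therefore $\mathbb E\|\theta^*\|\ge\nu\sqrt d/6$.

The prior and every posterior have densities proportional to $e^{-\|\theta\|^2/(2\nu^2)}$ times a log-concave function. Under any such density, $\mathrm{Var}\langle x,\theta\rangle\le\nu^2\|x\|^2$ (Brascamp and Lieb, 1976). This class of densities is closed under exponential tilting. For $\|x\|\le1$, the log-moment generating function of $\langle x,\theta\rangle$ thus has second derivative at most $\nu^2$.

Consequently, Lemma 9 applies to $X=\langle\varphi_t,\theta^*\rangle$ conditionally on $y_1,\dots,y_{t-1}$. By the chain rule, if $c_0$ is small enough,
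$$\mathrm I(\theta^*;y_1,\dots,y_T)\le CT\eta\log(e/\eta)\le d/288 .$$
The prior is centered, so the Donsker–Varadhan inequality gives, as in Russo and Zou (2016),
$$\mathbb E\langle\varphi_t,\theta^*\rangle\le\inf_{\alpha>0}\Big(\frac{\mathrm I(\theta^*;\varphi_t)}\alpha+\frac{\alpha\nu^2}2\Big)\le\frac{\nu\sqrt d}{12}.$$
The best action has value $\|\theta^*\|$, so $\mathbb ER_T\ge T\nu\sqrt d/12$. By (7), $\omega_f(\eta)\ge(c_0/\ell)\,\omega_f(d/T)$. The larger of the two lower bounds proves the claim. $\square$

**Corollary 11.** *For every even log-concave $f$, the minimax expected regret under A1 and A3 equals*
$$\min\big\{T,\ d+\sqrt d\;T\,\omega_f(d/T)\big\}$$
*up to polylogarithmic factors in $T$ that do not depend on $f$. The SB policy attains it for all such $f$ simultaneously.*

**Proof.** Combine Theorems 8 and 10, noting that the complement of $\mathcal E$ adds at most $2$ to the expected regret. $\square$

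Table 3 lists some examples. The Gaussian row also shows that the dependence on $d$ and $\Lambda$ in Theorem 6 cannot be improved, apart from logarithms.

**Table 3. The noise-dependent term of the minimax regret**

| Noise density | Order of $\omega_f(\eta)$, $\eta\le 1$ | Order of $\sqrt d\,T\omega_f(d/T)$ |
|---|---|---|
| Gaussian or Laplace, scale $\sigma$ | $\sigma\sqrt\eta$ | $\sigma d\sqrt T$ |
| $\propto(\sigma^2-z^2)_+^{\gamma-1}$, $1<\gamma<2$ fixed | $\sigma\eta^{1/\gamma}$ | $\sigma d^{1/2+1/\gamma}\,T^{1-1/\gamma}$ |
| Uniform on $[-\sigma,\sigma]$ | $\sigma\eta$ | $\sigma d^{3/2}$ |

## 4. A polynomial-time variant

In this section we obtain the leading term of Theorem 6 with $O(\ell^3)$ confidence ellipsoids. Their centers follow one-pass Huber updates, as in Wang et al. (2025). Here, however, an observation enters the shape matrix only if its residual is small. This makes every ellipsoid valid under A2, whether or not its clipping level suits the noise.

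We keep one estimator for each triple $(a,\tau,M)$ of powers of two with $1/T\le a\le2$, $a\le\tau\le2T$ and $1\le M<2T$. Its constants are
$$h\doteq\frac a{100\,\tau\sqrt{M\ell}},\qquad\rho\doteq\frac a{4\sqrt h}=25\,\tau\sqrt{hM\ell}.$$
It starts from $\hat\theta=0$ and $V=\tau^2hM\,I$. Let $\psi$ denote clipping to $[-3\tau,3\tau]$.

**Table 4. Pseudocode: Ellipsoidal policy, round $t$**

1. For $x\in\mathcal A_t$, let $U(x)$ be the minimum of $1$ and all the values $\langle x,\hat\theta\rangle+\rho\|x\|_{V^{-1}}$. Let $L(x)$ be the maximum of $-1$ and all the values $\langle x,\hat\theta\rangle-\rho\|x\|_{V^{-1}}$.
2. Play a maximizer $\varphi_t$ of $U$. The round has *class* $a$ if $a/2<U(\varphi_t)-L(\varphi_t)\le a$.
3. Update each estimator $(a,\tau,M)$ of this class that has had fewer than $M$ updates:
   - Let $\theta'$ be the projection of $\hat\theta$, in the norm $\|\cdot\|_V$, onto $\{\theta:L(\varphi_t)\le\langle\varphi_t,\theta\rangle\le U(\varphi_t)\}$.
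   - Set $w\doteq h/\|\varphi_t\|^2_{V^{-1}}$, $\;z\doteq y_t-\langle\varphi_t,\theta'\rangle$ and $g\doteq\mathbb I(|z|\le2\tau)$.
   - Replace $V$ by $V^+\doteq V+g\,w\,\varphi_t\varphi_t^\top$, and $\hat\theta$ by $\hat\theta^+\doteq\theta'+w\,\psi(z)\,(V^+)^{-1}\varphi_t$.

In an update we have $a/2<U(\varphi_t)-L(\varphi_t)\le2\rho\|\varphi_t\|_{V^{-1}}$, so $w$ is well defined and $w<1$. The projection has a closed form. For finite action sets, a round takes $O(|\mathcal A_t|\,d^2\ell^3)$ arithmetic operations.

**Lemma 12.** *Assuming A1 and A2, with probability at least $1-1/T$, every estimator satisfies $\|\hat\theta-\theta^*\|_V\le\rho$ at all times.*

**Proof.** Fix an estimator. In a round where it is updated, let
$$\delta\doteq\langle\varphi_t,\theta^*-\theta'\rangle,\qquad\zeta_t\doteq-2w\,\delta\,\psi(\varepsilon_t)\,\mathbb I(\|\theta'-\theta^*\|_V\le\rho),$$
and let $\zeta_t\doteq0$ in the other rounds. By A2, these are martingale differences. They satisfy $|\zeta_t|\le6\tau\rho\sqrt h$, and they vanish outside at most $M$ predictable rounds. By the maximal Azuma–Hoeffding inequality, with probability at least $1-T^{-6}$, all their partial sums are at most
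$$6\tau\rho\sqrt{12hM\ell}\le0.84\,\rho^2 .$$
There are at most $8T^3$ estimators, so this holds for all of them with probability at least $1-1/T$.

On this event we use induction on $t$. Initially $\|\hat\theta-\theta^*\|_V^2\le\tau^2hM\le\rho^2$. If all ellipsoids are valid before round $t$, then $\theta^*$ belongs to the set onto which we project. Hence $\|\theta'-\theta^*\|_V\le\|\hat\theta-\theta^*\|_V\le\rho$ and $|\delta|\le a\le\tau$.

We have $z=\varepsilon_t+\delta$. The function $\psi$ is nondecreasing, and if $g=1$, then neither $z$ nor $\varepsilon_t$ is clipped. Therefore $\delta\psi(z)\ge\delta\psi(\varepsilon_t)+g\delta^2$. Expanding the square gives
$$\begin{aligned}\|\hat\theta^+-\theta^*\|^2_{V^+}&\le\|\theta'-\theta^*\|_V^2+gw\delta^2-2w\delta\psi(z)+9\tau^2h\\&\le\|\hat\theta-\theta^*\|_V^2+\zeta_t+9\tau^2h .\end{aligned}$$
Summing over the updates so far, the squared error is at most $10\tau^2hM+0.84\rho^2\le\rho^2$. $\square$

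**Theorem 13.** *Assuming A1 and A2, with probability at least $1-2/T$ the policy of Table 4 satisfies*
$$R_T\le C\,d\,\ell^{5/2}\sqrt\Lambda+C\,d^2\ell^3 .$$

**Proof.** For each pair $(a,\tau)$, apply Lemma 1 with $s=8\ell$ to the events "round $t$ has class $a$ and $|\varepsilon_t|\le\tau$". With probability at least $1-2/T$, all these bounds and the conclusion of Lemma 12 hold. We work on this event, and we may assume that $\Lambda\le T^2/2$.

The regret of a round is at most $U(\varphi_t)-L(\varphi_t)$. Hence $R_T\le1+\sum_aaN_a$, where $N_a$ is the number of rounds of class $a$. The classes with $N_a<128\ell$ contribute at most $C\ell$ in total.

Fix another class and write $N=N_a$. Let $\tau$ and $M$ be the smallest powers of two with $\tau\ge\max\{a,\sqrt{2\Lambda/N}\}$ and $M\ge N$. The estimator $(a,\tau,M)$ exists, and it is updated in every round of this class.

At least $N/2$ of these rounds have $\sigma_t\le\tau$. Thus the number $K$ of rounds of this class with $|\varepsilon_t|\le\tau$ satisfies
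$$\sqrt K\ge\sqrt{N/4}-\sqrt{8\ell}\ge\sqrt N/4 .$$
In each of these $K$ rounds, $|z|\le2\tau$, so $\det V$ is multiplied by $1+h$. The initial eigenvalues of $V$ are at least $1/(100T^2\sqrt\ell)$, so the determinant argument used for (1) gives $K\le Cd\ell/h$. Consequently,
$$aN\le16aK\le Cd\,\ell^{3/2}\,\tau\sqrt N\le Cd\,\ell^{3/2}\big(\sqrt\Lambda+a\sqrt N\big).$$
Solving for $N$ yields $aN\le Cd\ell^{3/2}\sqrt\Lambda+Ca\,d^2\ell^3$. There are $O(\ell)$ classes and $\sum_aa\le4$, which completes the proof. $\square$

## 5. Conclusions

We have shown that, under symmetry, a linear bandit algorithm needs no quantitative information about the noise. A single policy attains the optimal variance-dependent regret with medians in place of standard deviations. The same policy is minimax optimal, up to logarithmic factors, for each symmetric log-concave density. The dependence on the dimension comes from charging each test only for the length of its code.

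Two questions remain open. Our polynomial-time variant covers the median-dependent bound only, with a larger additive term, and we do not know whether the rates of Corollary 11 can be attained efficiently. It would also be interesting to extend the optimality for each density beyond the log-concave class, for example to mixtures in which most observations are outliers.
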